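\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\RR}{\mathcal{R}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On removing Froissart doublets:\\ an Eckart--Young type theorem for rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to decide whether a rational function $r$ of degree $n$ is numerically of smaller degree, and how to reduce the degree if it is. Distances are measured by the weak $L^2$ norm of the chordal error over the whole Riemann sphere. We show that the distance from $r$ to the functions of lower degree lies between $1/(2\nu)$ and $1/\nu$, where $\nu$ is the maximum of the spherical derivative. Up to absolute constants, this is also the size of the smallest Froissart doublet, and of the smallest normalized residue, of a typical rotation of $r$. Our main result is an analogue of the truncated singular value decomposition. Rotate the values of $r$ at random and delete the $m$ partial fractions with the smallest normalized residues. Then, with probability at least $1/2$, the error is within a factor $O(\sqrt m\log(2m))$ of the best possible for degree $n-m$, uniformly in $r$ and $n$. We also show that, for almost every rotation, deleting small residues yields locally uniform convergence for any rational approximants which converge locally in mean to a meromorphic function faster than every power of the degree.
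\end{abstract}

\section{Introduction}

Let $\Ch=\C\cup\{\infty\}$ be the Riemann sphere, with the chordal metric
$$
 \chi(x,y)=\frac{|x-y|}{\sqrt{1+|x|^2}\sqrt{1+|y|^2}},
$$
and let $\RR_n$ be the set of rational maps $\Ch\to\Ch$ of degree at most $n$. A rational function computed from data often has a larger degree than the data justify. The surplus tends to appear as Froissart doublets \cite{Fr}, that is, nearly cancelling pairs of a zero and a pole, or as poles with tiny residues. Practical methods look for these symptoms and try to remove them. For instance, the cleanup step of the AAA algorithm \cite[\S5]{NST} treats a pole as spurious if its residue is below a threshold, and modal truncation in systems theory deletes small terms from a partial fraction expansion \cite{VMP}.

For matrices, the corresponding problem has a complete solution. The smallest singular value is the distance to the singular matrices, and deleting the smallest terms of the singular value decomposition gives a best approximation of any lower rank \cite{EY,Mi}. Residues do not behave in this way. A rational function can be arbitrarily close to one of lower degree without having any small residue, and deleting its smallest partial fraction can then destroy it (see Example~\ref{ex_rot}).

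Beckermann, Labahn and Matos \cite{BLM}, continuing \cite{BL,BM}, compared three indicators: the condition number of a Sylvester matrix, a measure of coprimeness, and the spherical derivative. Each gives a sufficient condition for the absence of doublets. They stress that a useful $r\in\RR_n$ should be far from $\RR_{n-1}$, and that it is not clear how this distance should be measured. They also ask how the spherical derivative can be interpreted through residues.

In this paper we show that the matrix picture can be recovered after two changes. First, we measure the chordal error in the weak $L^2$ norm on the whole sphere. Second, we apply a random rotation of the sphere to the values of $r$ before looking at poles and residues. In this setting we prove the following.
\begin{itemize}
\item The distance to $\RR_{n-1}$, the smallest doublet and the smallest normalized residue are all comparable to the reciprocal of the maximal spherical derivative, the last two for most rotations. The constants do not depend on $n$ (Theorem~\ref{thm_nu}).
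\item For most rotations, deleting the $m$ smallest partial fractions gives a best approximation from $\RR_{n-m}$ up to a factor $O(\sqrt m\log(2m))$. No assumption on $r$ is needed (Theorem~\ref{thm_main}).
\item Suppose that rational approximants converge locally in mean to a meromorphic function in some domain, faster than every power of the degree. Then, for almost every rotation, deleting their small residues produces locally uniform convergence (Theorem~\ref{thm_local}).
\end{itemize}
Unlike \cite{BLM}, we use only the degree of $r$, and not separate bounds for numerator and denominator, since rotations do not preserve the latter.

The closest earlier two-sided results concern approximation on a circle or a line. There the distance to lower degree is governed by singular values of Hankel operators, by the work of Adamjan, Arov and Krein \cite{AAK} and Glover \cite{Gl}, and of Georgiou and Smith \cite{GS} for the gap metric. These results do not involve doublets or residues. On the unit disk, \cite[Theorem~1.4]{BM} bounds the uniform chordal distance to lower degree from below, using the Sylvester matrix. For modal truncation, bounding the error by the sum of the deleted terms is standard, and \cite{VMP} treats the best choice of terms. The new point in Theorem~\ref{thm_main} is the reverse inequality, which compares this sum with \emph{every} rational function of lower degree. Stahl \cite{St} obtained uniform convergence for certain Pad\'e approximants by deleting the poles which lie in a known domain, see also \cite[\S1]{BM}. Finally, the principle that a few fibres control the spherical derivative goes back to Lappan's five point theorem \cite{La}.

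We state our results in \S2 and prove them in \S3. Some remaining questions are collected in \S4.

\section{Main results}

We identify $\Ch$ with the unit sphere in $\mathbb R^3$, so that $\chi$ is half the euclidean distance. Let
$$
 d\sigma(z)=\frac{dx\,dy}{\pi(1+|z|^2)^2}
$$
be the area measure of total mass one. A chordal disk of radius $\lambda\le1$ has measure $\lambda^2$. The \emph{rotations} are the M\"obius maps preserving $\chi$. The spherical derivative of $r$ and its maximum are
$$
 \nu_r(z)=(1+|z|^2)\frac{|r'(z)|}{1+|r(z)|^2},\qquad \nu(r)=\max_{z\in\Ch}\nu_r(z).
$$
The measure $d\mu_r=\nu_r^2\,d\sigma$ satisfies the area formula
\begin{equation}\label{area}
 \int h\,d\mu_r=\int\sum_{r(z)=w}h(z)\,d\sigma(w)\qquad(h\ge0).
\end{equation}
Its total mass is thus $n=\deg r$, and so $\nu(r)\ge\sqrt n$. This order is attained \cite{BE}.

\subsection{Distance to lower degree, doublets and residues}

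\begin{definition}
For a measurable function $h$ on $\Ch$ let
$$
 \|h\|_*=\sup_{\lambda>0}\lambda\,\sigma\{|h|>\lambda\}^{1/2}
$$
be its weak $L^2$ norm. For rational functions $r,f$ we set
$$
 \chi_*(r,f)=\|\chi(r,f)\|_*,\qquad \chi_\infty(r,f)=\max_{z\in\Ch}\chi(r(z),f(z)),
$$
and $E_k(r)=\inf\{\chi_*(r,f):f\in\RR_k\}$. \qed
\end{definition}

The weak norm is natural here because a simple pole just fails to be square integrable. A rotation $V$ has $\sigma\{|V|>\lambda\}=1/(1+\lambda^2)$, and hence $\|V\|_*=1$. Integrating distribution functions gives $\int_X|h|\,d\sigma\le2\|h\|_*\sigma(X)^{1/2}$ for every measurable set $X$, which implies
\begin{equation}\label{triangle}
 \Bigl\|\sum_j h_j\Bigr\|_*\le2\sum_j\|h_j\|_* .
\end{equation}
In the same way one finds that the root mean square of $\chi(r,f)$ lies between $\chi_*$ and $\chi_*\sqrt{1+2\log(1/\chi_*)}$. Thus $\chi_*$ is the least squares error, up to the square root of a logarithm.

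\begin{definition}\label{def_exp}
Let $r$ have degree $n\ge1$, let $w\in\Ch$ not be a critical value of $r$, and let $U$ be a rotation with $U(w)=\infty$. Number the solutions $z_1,\dots,z_n$ of $r(z)=w$ so that the \emph{normalized residues} $s_j(w)=1/\nu_r(z_j)$ satisfy
$$
 s_1(w)\ge s_2(w)\ge\dots\ge s_n(w)>0 .
$$
The residue of $U\circ r$ at a finite pole $z_j$ has modulus $(1+|z_j|^2)s_j(w)$. The partial fraction expansion can therefore be written as
\begin{equation}\label{svd}
 U\circ r=c+\sum_{j=1}^n s_j(w)V_j,\qquad V_j(z)=\omega_j\frac{1+\overline{z_j}z}{z-z_j},\quad|\omega_j|=1,
\end{equation}
with $c\in\C$, and with $V_j(z)=\omega_jz$ if $z_j=\infty$. For $0\le k<n$ we set
$$
 T_k^wr=U^{-1}\circ\Bigl(c+\sum_{j=1}^k s_j(w)V_j\Bigr)\in\RR_k,\qquad \tau_k(w)=\sum_{j=k+1}^n s_j(w).
$$
\qed
\end{definition}

Ties may be broken arbitrarily. The choice of $U$ does not matter, since it is unique up to a unimodular factor. Each $V_j$ is itself a rotation. In \eqref{svd} the $V_j$ play the part of rank one matrices of norm one, and the $s_j(w)$ that of singular values.

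For any $w$, let $\delta(w)$ be the least chordal distance between a zero and a pole of $U\circ r$. This is the size of the smallest Froissart doublet after rotation.

\begin{theorem}\label{thm_nu}
Let $r$ have degree $n\ge1$, write $\nu=\nu(r)$, and let $x>0$.
\begin{itemize}
\item[{\bf(a)}] The distance to lower degree satisfies
$$
 \frac1{2\nu}\le E_{n-1}(r)\le\frac1\nu .
$$
\item[{\bf(b)}] We have $\delta(w)\ge1/\nu$ for all $w$, and $\delta(w)\le2x/\nu$ outside a set of measure at most $2/(1+x^2)$.
\item[{\bf(c)}] We have $s_n(w)\ge1/\nu$ for all noncritical $w$, and $s_n(w)\le x/\nu$ outside a set of measure at most $e/x$. Moreover
$$
 \frac1\nu\le\exp\int\log s_n(w)\,d\sigma(w)\le\frac e\nu .
$$
\item[{\bf(d)}] The ratio of the uniform to the mean distance satisfies
$$
 \nu\le\sup_{f\in\RR_n,\ f\ne r}\frac{\chi_\infty(r,f)}{\chi_*(r,f)}\le\frac{3\sqrt3}{2}\,\nu .
$$
\end{itemize}
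\end{theorem}

The lower bounds in (b) and (c) are essentially Theorem~2.9 and Corollary~2.8 of \cite{BLM}. The upper bound in (b) comes from a classical covering argument, and that in (c) answers the question on residues in \cite[\S4]{BLM}. By (d), $\nu$ is the condition number for recovering values from mean information, even for large perturbations. By (a), it is also the reciprocal distance to degeneracy, in agreement with Demmel's principle \cite{De}.

The coefficient based indicators do not have this property. For $r=(2z/(z-1))^n$, the coprimeness parameter in \cite[Example~2.11]{BLM} equals $3^{-n}$. However $\nu(r)=O(n)$, so that $E_{n-1}(r)$ is at least a constant times $1/n$.

\begin{example}
Let $r(z)=\eta z$ with $0<\eta\le1$. Then $\nu=1/\eta$, and $s_1(w)$ is nonincreasing in $|w|$. By \eqref{area}, for a constant $a$ we have
$$
 \sigma\{\chi(r,a)>\lambda\}=\int_{\chi(w,a)>\lambda}s_1(w)^2\,d\sigma(w),
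$$
which is smallest for $a=0$. Writing $\lambda^2=y/(1+y)$ we get
$$
 E_0(r)^2=\max_{y>0}\frac{y}{1+y}\cdot\frac{\eta^2}{\eta^2+y}=\frac1{(1+\nu)^2}.
$$
Hence both constants in Theorem~\ref{thm_nu}(a) are best possible. \qed
\end{example}

\subsection{Reduction to a prescribed degree}

Our main result treats any number of superfluous poles.

\begin{theorem}\label{thm_main}
Let $r$ have degree $n$, let $0\le k<n$, and put $m=n-k$.
\begin{itemize}
\item[{\bf(a)}] For every noncritical value $w$,
$$
 E_k(r)\le\chi_*(r,T_k^wr)\le2\tau_k(w).
$$
\item[{\bf(b)}] There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and all $w$ outside a set of measure at most $\varepsilon$,
\begin{equation}\label{main}
 \tau_k(w)\le C\varepsilon^{-2}\sqrt m\,\log(2m)\,E_k(r).
\end{equation}
\end{itemize}
\end{theorem}

The exceptional set depends on $r$ and $k$. The factor in \eqref{main} involves neither $n$ nor the separation of the poles. A near-best solution of a nonconvex approximation problem is thus obtained by solving one equation $r(z)=w$. If one draws $L$ independent values $w$ and keeps that with the smallest $\tau_k(w)$, then \eqref{main} holds for $\varepsilon=1/2$ with probability at least $1-2^{-L}$.

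Suppose now that $r$ is a noisy copy of a rational function $f$, with too large a degree. Then $\chi_\infty(r,f)=1$, however small the noise may be (see Lemma~\ref{lem_id}). Truncation restores uniform accuracy.

\begin{corollary}\label{cor}
Let $\deg f=k\ge1$ and $\deg r=k+m$ with $m\ge1$. For $0<\varepsilon<1$ and all $w$ outside a set of measure at most $\varepsilon$,
$$
 \chi_\infty(T_k^wr,f)\le C'\varepsilon^{-2}\sqrt m\,\log(2m)\,\nu(f)\,\chi_*(r,f),
$$
where $C'$ is an absolute constant.
\end{corollary}

The next two examples show that an exceptional set is needed, and that the dependence on $m$ in \eqref{main} is optimal.

\begin{example}\label{ex_rot}
Let $r(z)=z/(z^2-\eta^2)$ with $\eta>0$. Since $1/r=z-\eta^2/z$, we have $E_1(r)\le\chi_*(r,1/z)\le\eta^2$. Without rotation, that is, for $w=\infty$, both residues equal $1/2$. As $\eta\to0$, the truncation $T_1^\infty r$ tends to $1/(2z)$ instead of $1/z$. \qed
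\end{example}

\begin{example}\label{ex_sharp}
Divide the square $Q=[-2,2]^2$ into $N^2$ cells of side $h=4/N$ and centres $b_j$, and put
$$
 g_j(z)=\frac1{z-b_j-h/4}-\frac1{z-b_j+h/4}.
$$
Split each $g_j$ into its parts inside and outside its own cell. The inner parts have disjoint supports and $\sigma\{|g_j|>\lambda\}\le8/\lambda^2$, so any signed sum of them has weak norm at most $\sqrt8N$. An outer part is bounded by $h/|z-b_j|^2$ and thus has $L^2(\sigma)$ norm at most $2$. By averaging over signs, some signed sum of the outer parts has $L^2$ norm at most $2N$. With these signs, $g=\sum\pm g_j$ satisfies $\|g\|_*\le10N$ by \eqref{triangle}.

Take $r=z+\eta g$ and $k=1$, so that $m=2N^2$ and $E_1(r)\le10N\eta$. Fix $w\in Q$, not a pole of $g$, and let $\eta\to0$. One solution of $r(z)=w$ tends to $w$, with $\nu_r\to1$. The others tend to the poles $a$ of $g$, with $|r'|\sim|w-a|^2/\eta$. Hence, for large $N$,
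$$
 \lim_{\eta\to0}\frac{\tau_1(w)}\eta=\sum_a\frac{1+|w|^2}{(1+|a|^2)|w-a|^2}\ge\frac19\sum_a\frac1{|w-a|^2}\ge c_1N^2\log N .
$$
Since $\sigma(Q)>4/5$, for small $\eta$ we get $\tau_1(w)\ge c_2\sqrt m\log(2m)E_1(r)$ on a set of measure greater than $1/2$. Here $c_1,c_2>0$ are absolute constants. \qed
\end{example}

\subsection{Spurious poles of approximants in a domain}

Approximants of a transcendental function are accurate only in part of the sphere. The expansion \eqref{svd} can be used there as well, without knowing the domain or the poles of the limit.

\begin{theorem}\label{thm_local}
Let $f$ be meromorphic in a domain $G\subset\Ch$, and let $r_n\in\RR_n$ satisfy
\begin{equation}\label{fast}
 \int_K\chi(r_n,f)\,d\sigma=O(n^{-b})\quad\text{for every compact $K\subset G$ and every $b>0$.}
\end{equation}
Fix $\alpha>1$. Form $\widehat r_n^{\,w}$ by deleting from the expansion \eqref{svd} of $r_n$ all terms with $s_j(w)\le n^{-\alpha}$, and applying $U^{-1}$. Then for almost every $w$ and every compact $K\subset G$,
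$$
 \max_{z\in K}\chi(\widehat r_n^{\,w}(z),f(z))=O(n^{1-\alpha}).
$$
\end{theorem}

\begin{remark}
Hypothesis \eqref{fast} allows spurious poles everywhere in $G$, but it cannot be replaced by convergence in capacity. For instance, $r_n=(z\log n)^{-n}$ tends to $0$ in capacity. For fixed $w\ne0,\infty$ its normalized residues are of order $1/(n\log n)$, so that nothing is deleted for large $n$. \qed
\end{remark}

\section{Proofs of Theorems}

Below, $\nabla$, $\Delta$ and the arc length $d\ell$ refer to the unit sphere, whose area element is $4\pi\,d\sigma$. In particular $\Delta\log(1+|z|^2)=1$ in $\C$. For two rational functions $r,f$ we write
$$
 t=\chi(r,f)^2,\qquad\Omega_\lambda=\{z:\chi(r(z),f(z))>\lambda\}.
$$
The function $t$ is real analytic on the sphere. We need four lemmas. The first says that $t$ is exactly uniformly distributed under the signed measure $\mu_r-\mu_f$.

\begin{lemma}\label{lem_id}
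For $0\le\lambda\le1$,
\begin{equation}\label{id}
 \mu_r(\Omega_\lambda)-\mu_f(\Omega_\lambda)=(\deg r-\deg f)(1-\lambda^2).
\end{equation}
Moreover, where $t>0$ we have
\begin{equation}\label{grad}
 |\nabla\log t|^2\le\frac{1-t}t\,(\nu_r+\nu_f)^2,
\end{equation}
and for every regular value $y>0$ of $t$,
\begin{equation}\label{flux}
 \int_{t=y}|\nabla\log t|\,d\ell=4\pi\,(\mu_r+\mu_f)\{t>y\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R,F$ denote $r,f$ regarded as unit vectors in $\mathbb R^3$, and put $\gamma=R\cdot F=1-2t$. By conformality, $\Delta R=-2\nu_r^2R$ and $\Delta F=-2\nu_f^2F$. Consider the vector fields
$$
 \mathbf a=\sum_{i=1}^3F_i\nabla R_i,\qquad\mathbf b=\sum_{i=1}^3R_i\nabla F_i .
$$
Then $\nabla\gamma=\mathbf a+\mathbf b$ and $\operatorname{div}(\mathbf a-\mathbf b)=-2\gamma(\nu_r^2-\nu_f^2)$. The differential of $R$ is $\nu_r$ times an isometry onto $R^\perp$, and the projection of $F$ on $R^\perp$ has length $\sqrt{1-\gamma^2}$. Thus $|\mathbf a|^2=(1-\gamma^2)\nu_r^2$, and likewise $|\mathbf b|^2=(1-\gamma^2)\nu_f^2$. For any polynomial $\psi$ it follows that
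$$
 \operatorname{div}\bigl(\psi(\gamma)(\mathbf a-\mathbf b)\bigr)=\phi(\gamma)(\nu_r^2-\nu_f^2),\qquad\phi(x)=\bigl((1-x^2)\psi(x)\bigr)' .
$$
Hence $\int\phi(\gamma)\,d(\mu_r-\mu_f)=0$. Every polynomial $\phi$ with mean zero on $[-1,1]$ arises in this way. The image of $\mu_r-\mu_f$ under $\gamma$ is therefore a multiple of Lebesgue measure on $[-1,1]$. Its mass is $\deg r-\deg f$, which proves \eqref{id}.

Inequality \eqref{grad} is a restatement of $|\nabla\gamma|\le|\mathbf a|+|\mathbf b|$. Finally, near a given point we may rotate so that $r$ and $f$ are finite. Then
\begin{equation}\label{logt}
 \log t=\log|r-f|^2-\log(1+|r|^2)-\log(1+|f|^2).
\end{equation}
So $\Delta\log t=-\nu_r^2-\nu_f^2$ where $t>0$, and the divergence theorem gives \eqref{flux}.
\end{proof}

By \eqref{id}, if $\deg f\le\deg r-m$ then $r$ takes a value on average at least $m(1-\lambda^2)$ times in $\Omega_\lambda$. The next lemma, a form of Rouch\'e's theorem, estimates the shortfall without allowing a surplus at one value to compensate for it at another.

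\begin{lemma}\label{lem_rouche}
Let $\deg f\le\deg r-m$ with $m\ge1$, and let $0<\lambda\le1/2$. If $N(w)$ is the number of solutions of $r(z)=w$ in $\Omega_\lambda$, then
$$
 \int(m-N(w))_+\,d\sigma(w)\le22\,\lambda^2\mu_r(\Omega_\lambda).
$$
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_\lambda$ and $\rho^2=\lambda^2/(1-\lambda^2)\le1/3$. By \eqref{id}, $t$ is not constant, so its level sets have measure zero. Put $g=r$ outside $\Omega$. For $z\in\Omega$, let $g(z)$ be the reflection of $r(z)$ in the circle with centre $f(z)$ and chordal radius $\lambda$. Then $g$ is continuous on $\Ch$ and smooth in $\Omega$. Since $\chi(g,f)\le\lambda<1$, it is homotopic to $f$.

Let $J$ be the Jacobian of $g$ with respect to $\sigma$, and let $N_-(w)$ count the solutions of $g(z)=w$ in $\Omega$ at which $J<0$. Almost every $w$ is a regular value of $g$ that is not taken on $\{t=\lambda^2\}$. Computing the topological degree of $g$ at such a value gives
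$$
 \deg f\ge\bigl(\deg r-N(w)\bigr)-N_-(w).
$$
Therefore $(m-N)_+\le N_-$ almost everywhere, and
\begin{equation}\label{neg}
 \int(m-N)_+\,d\sigma\le\int N_-\,d\sigma=\int_\Omega(-J)_+\,d\sigma .
\end{equation}

We estimate $J$ at a point of $\Omega$ where $t<1$. After rotating both spheres, we may assume that this point is $0$ and that $f(0)=0$. Put $x=r(0)$, so that $|x|>\rho$ and $|x|/(1+|x|^2)=\sqrt{t(1-t)}$. Near $0$ the reflection is given by
$$
 (g-f)(\overline r-\overline f)=\rho^2(1+\overline fg)(1+f\overline r).
$$
Differentiating this relation and \eqref{logt} at $0$, we obtain
$$
 \partial g=(1+\rho^2)f',\qquad|\overline\partial g|=\frac{\rho^2}{|x|^2}\,\bigl|r'-(1+\rho^2)f'\bigr|,\qquad
 x\,\partial\log t=\frac{r'}{1+|x|^2}-f' .
$$
The last formula shows that
$$
 r'-(1+\rho^2)f'=x(1+|x|^2)\,\partial\log t+(|x|^2-\rho^2)f' .
$$
At the origin $|\partial\log t|=|\nabla\log t|$, and hence
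$$
 |\overline\partial g|\le\rho^2\frac{|\nabla\log t|}{\sqrt{t(1-t)}}+\rho^2|f'| .
$$
Since $J=(|\partial g|^2-|\overline\partial g|^2)/(1+|g|^2)^2$ there and $2\rho^4\le1$, we conclude that
$$
 (-J)_+\le2\rho^4\,|\nabla\log t|^2\Bigl(\frac1t+\frac1{1-t}\Bigr).
$$
Let $M=(\mu_r+\mu_f)(\Omega)$. The coarea formula with \eqref{flux}, and inequality \eqref{grad}, give respectively
$$
 \int_\Omega\frac{|\nabla\log t|^2}t\,d\sigma\le M\int_{\lambda^2}^1\frac{dy}{y^2}\le\frac M{\lambda^2},\qquad
 \int_\Omega\frac{|\nabla\log t|^2}{1-t}\,d\sigma\le\frac{2M}{\lambda^2}.
$$
Thus \eqref{neg} is at most $6\rho^4M/\lambda^2$. It remains to use $\rho^4\le\frac{16}9\lambda^4$ and, from \eqref{id}, $M\le2\mu_r(\Omega)$.
\end{proof}

The last two lemmas show that the normalized residues depend only mildly on $w$. The argument is modelled on the subharmonicity of the spectral radius, see \cite[\S6.4]{Ra}. For $r$ of degree $n\ge1$ and $1\le j\le n$, put
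$$
 u_j(w)=-\log s_{n+1-j}(w),\qquad S_j=u_1+\dots+u_j .
$$
Thus $u_1\ge\dots\ge u_n$ are the values of $\log\nu_r$ on the fibre over $w$. We write $\langle h\rangle=\int h\,d\sigma$.

\begin{lemma}\label{lem_sub}
Each $S_j$ is integrable, and $S_j(w)\le\langle S_j\rangle+j$ for all noncritical $w$. Moreover, for $x\ge0$,
$$
 \sigma\{S_j<\langle S_j\rangle-jx\}\le e^{-x}.
$$
\end{lemma}

\begin{proof}
Away from $\infty$, $r(\infty)$ and the critical values, each local inverse $z(w)$ of $r$ satisfies
$$
 \log\nu_r(z(w))+\log(1+|w|^2)=\log(1+|z(w)|^2)-\log|z'(w)|,
$$
which is subharmonic. Now $S_j+j\log(1+|w|^2)$ is the maximum of the sums of these functions over $j$ distinct branches, so it is subharmonic too. Being locally bounded above, it extends subharmonically to $\C$. The same argument for $1/r$ covers $w=\infty$. Hence $S_j$ is integrable and $\Delta S_j+j=4\pi j\kappa$ for a probability measure $\kappa$ on the sphere.

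The function $\log\chi(\cdot,\zeta)^2$ has mean $-1$, and its Laplacian is a point mass $4\pi$ at $\zeta$ minus the constant $1$. Consequently, almost everywhere,
$$
 S_j(w)=\langle S_j\rangle+j+j\int\log\chi(w,\zeta)^2\,d\kappa(\zeta).
$$
The integral is nonpositive and $S_j$ is continuous at noncritical values, so the upper bound follows.

If $\sigma(Y)=y>0$, then $\int_Y\log\chi(w,\zeta)^2\,d\sigma(w)\ge y(\log y-1)$, the extreme case being a disk about $\zeta$. The average of $S_j$ over $Y$ is therefore at least $\langle S_j\rangle+j\log y$. For $Y=\{S_j<\langle S_j\rangle-jx\}$ this gives $\log y\le-x$.
\end{proof}

\begin{lemma}\label{lem_mass}
Let $m\ge1$ be an integer and $X$ a Borel set with $\mu_r(X)\ge8m$. For $0<p<1$ and all $w$ outside a set of measure at most $p$,
$$
 s_{n-m+1}(w)\le e^{9/2}p^{-3/2}\sqrt{\sigma(X)/m}.
$$
\end{lemma}

\begin{proof}
Note that $n\ge8m$. Put $h=3m$ and $\beta=\langle u_h\rangle$. For $2h<j\le n$, Lemma~\ref{lem_sub} shows that, outside a set of measure at most $e^{-j/h}$,
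$$
 (j-h)u_j\le S_j-S_h\le\langle S_j-S_h\rangle+2j\le(j-h)(\beta+4).
$$
By \eqref{area} it follows that
$$
 \mu_r\{\log\nu_r>\beta+4\}=\sum_{j=1}^n\sigma\{u_j>\beta+4\}\le2h+he^{-2}\le7m .
$$
The part of $X$ where $\nu_r\le e^{\beta+4}$ thus has $\mu_r$ measure at least $m$, and so
\begin{equation}\label{beta}
 e^{-\beta}\le e^4\sqrt{\sigma(X)/m}.
\end{equation}
Using Lemma~\ref{lem_sub} again, outside a set of measure at most $p$ we have
$$
 2m\,u_m\ge S_{3m}-S_m\ge\langle S_{3m}-S_m\rangle-m+3m\log p\ge2m\beta-m+3m\log p .
$$
Hence $s_{n-m+1}=e^{-u_m}\le e^{1/2}p^{-3/2}e^{-\beta}$, and \eqref{beta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_nu}]
Choose $z_0$ with $\nu_r(z_0)=\nu$. After rotating both spheres we may assume that $z_0=0$ and $r(0)=\infty$. Then $r$ has a simple pole at $0$, whose residue $a$ has modulus $1/\nu$.

{\bf(a)} The function $f_0=r-a/z$ has degree $n-1$, and $\chi_*(r,f_0)\le\|a/z\|_*=1/\nu$. Conversely, for any $f\in\RR_{n-1}$, \eqref{id} gives
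$$
 1-\lambda^2\le\mu_r(\Omega_\lambda)\le\nu^2\sigma(\Omega_\lambda).
$$
Taking $\lambda^2=1/2$ we get $\chi_*(r,f)\ge1/(2\nu)$.

{\bf(b)} The map $r$ stretches arcs by a factor at most $\nu$. Two points with antipodal images thus have geodesic distance $\theta\ge\pi/\nu$, and chordal distance $\sin(\theta/2)\ge\theta/\pi\ge1/\nu$.

For the upper bound, let $Y\subset\C$ be the compact set of values omitted by $r$ in the disk $|z|<x/\nu$. The function $r(x/(\nu\zeta))$ maps $|\zeta|>1$ into the complement of $Y$, and its modulus behaves like $|\zeta|/x$ at infinity. By subordination, $Y$ has logarithmic capacity at most $1/x$. By P\'olya's inequality, its euclidean area is then at most $\pi/x^2$ (see \cite[\S\S5.2--5.3]{Ra} for both facts). Among sets of given area, a disk about $0$ has the largest measure $\sigma$. Hence $\sigma(Y)\le1/(1+x^2)$. If neither $w$ nor its antipode lies in $Y$, then both are taken in our disk, and so $\delta(w)\le2x/\nu$.

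{\bf(c)} The supremum of $S_1=-\log s_n$ over noncritical values is $\log\nu$. Lemma~\ref{lem_sub} thus gives $\langle S_1\rangle\le\log\nu\le\langle S_1\rangle+1$. If $s_n(w)>x/\nu$, then $S_1(w)<\langle S_1\rangle-\log(x/e)$. For $x\ge e$, the same lemma bounds the measure of this set by $e/x$. For $x<e$ there is nothing to prove.

{\bf(d)} By \eqref{id} we have $\chi_\infty(r,f_0)=1$, which gives the lower bound. For the upper bound we use the level set method of Talenti \cite{Ta}. Let $f\in\RR_n$. If $t$ is constant, then $\chi_\infty=\chi_*$ and we are done since $\nu\ge1$. Otherwise put $A(y)=\sigma\{\log t>y\}$. By \eqref{id},
$$
 (\mu_r+\mu_f)\{\log t>y\}\le2\mu_r\{\log t>y\}\le2\nu^2A(y).
$$
Let $y$ be a regular value of $\log t$ with $0<A(y)<1$, and let $L$ be the length of its level curve. The isoperimetric inequality on the sphere, the Cauchy--Schwarz inequality and \eqref{flux} yield
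$$
 16\pi^2A(1-A)\le L^2\le\int|\nabla\log t|\,d\ell\int\frac{d\ell}{|\nabla\log t|}\le8\pi\nu^2A\cdot(-4\pi A').
$$
So the nondecreasing function $\log(1-A)$ has derivative at least $1/(2\nu^2)$ at almost every $y$ with $0<A(y)<1$. Write $\chi_\infty=\chi_\infty(r,f)$. Integrating from $2\log\lambda$ to $2\log\chi_\infty$, we obtain
$$
 1-\sigma(\Omega_\lambda)\le(\lambda/\chi_\infty)^{1/\nu^2},\qquad0<\lambda<\chi_\infty ,
$$
this being trivial if $\sigma(\Omega_\lambda)=1$. For $\lambda=\frac23\chi_\infty$, concavity gives
$$
 \sigma(\Omega_\lambda)\ge1-(2/3)^{1/\nu^2}\ge\frac1{3\nu^2}.
$$
Hence $\chi_*(r,f)\ge2\chi_\infty/(3\sqrt3\,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Pointwise we have $\chi(r,T_k^wr)\le|\sum_{j>k}s_j(w)V_j|$. Part (a) thus follows from \eqref{triangle} and $\|V_j\|_*=1$.

For part (b), note that $E_k(r)>0$ by Theorem~\ref{thm_nu}(a). Choose $f\in\RR_k$ with $d:=\chi_*(r,f)\le2E_k(r)$, and put $p=\varepsilon/3$. For $i\ge0$ let $X_i=\Omega_{2^{-i}}$. These sets increase, $X_0$ is empty, and $\sigma(X_i)\le4^id^2$. For noncritical $w$ define
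$$
 D_i(w)=\bigl(m-\#\{j:z_j\in X_i\}\bigr)_+,\qquad Q_i(w)=\sum_{z_j\in X_i}s_j(w)^2 .
$$
By \eqref{area}, $\langle Q_i\rangle=\sigma(X_i)\le4^id^2$.

Let $I$ be the least integer $i\ge1$ such that
\begin{equation}\label{stop}
 \mu_r(X_i)\ge8m\qquad\text{or}\qquad176\,m\,4^{-i}\le p .
\end{equation}
Then $I\le1+\log_4(176m/p)$. From $D_0=m$ and Lemma~\ref{lem_rouche} we get
\begin{equation}\label{def}
 \langle D_i\rangle\le176\,m\,4^{-i},\qquad0\le i<I .
\end{equation}

The number $\tau_k(w)$ is the least sum of $s_j(w)$ over $m$ distinct points of the fibre. We bound it by selecting such points in stages. At stage $i=1,\dots,I$, select $D_{i-1}-D_i$ points in $X_i$ not selected before. This is possible since $X_i$ contains at least $m-D_i$ points of the fibre. By the Cauchy--Schwarz inequality, stage $i$ contributes at most $\sqrt{D_{i-1}Q_i}$. After stage $I$ we have $m-D_I$ points, so the remaining $D_I$ can be selected among $z_{k+1},\dots,z_n$. Therefore
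\begin{equation}\label{select}
 \tau_k\le\sum_{i=1}^I\sqrt{D_{i-1}Q_i}+D_I\,s_{k+1}.
\end{equation}

By \eqref{def}, each term of the sum has mean at most
$$
 \bigl(176\,m\,4^{1-i}\cdot4^id^2\bigr)^{1/2}\le27\sqrt m\,d .
$$
By Markov's inequality, the sum is at most $27Ip^{-1}\sqrt m\,d$ outside a set of measure at most $p$.

For the last term of \eqref{select} we distinguish two cases. If $\mu_r(X_I)<8m$, then the second condition of \eqref{stop} holds, and Lemma~\ref{lem_rouche} gives $\langle D_I\rangle\le p$. Being an integer, $D_I$ then vanishes outside a set of measure at most $p$. If instead $\mu_r(X_I)\ge8m$, we apply Markov's inequality to $D_{I-1}$ and Lemma~\ref{lem_mass} to $X_I$. Outside a set of measure at most $2p$ this gives
$$
 D_I\le\sqrt{mD_{I-1}}\le27\,m\,2^{-I}p^{-1/2},\qquad s_{k+1}\le e^{9/2}p^{-3/2}\,\frac{2^Id}{\sqrt m}.
$$
The powers of $2$ cancel in the product. In both cases, outside a set of measure at most $3p=\varepsilon$,
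$$
 \tau_k\le27\bigl(Ip^{-1}+e^{9/2}p^{-2}\bigr)\sqrt m\,d .
$$
Since $I$ is at most an absolute constant times $p^{-1}\log(2m)$, this proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm_nu}(d) to the function $f$ of degree $k$. Together with \eqref{triangle} and Theorem~\ref{thm_main}(a), it gives
$$
 \chi_\infty(T_k^wr,f)\le3\sqrt3\,\nu(f)\bigl(2\tau_k(w)+\chi_*(r,f)\bigr).
$$
Now use \eqref{main} and $E_k(r)\le\chi_*(r,f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_local}]
Call a sequence \emph{negligible} if it is $O(n^{-b})$ for every $b$. Exhaust $G$ by the interiors of countably many compact sets $K\subset G$. It suffices to fix one such $K$ and, for almost every $w$, to prove the estimate near each interior point $z_0$ of $K$.

\emph{Choice of $w$.} Take a negligible $e_n>0$ with $\int_K\chi(r_n,f)\,d\sigma\le e_n^2$. The set $X_n=\{z\in K:\chi(r_n,f)>e_n\}$ has measure at most $e_n$. By \eqref{area}, Markov's inequality and the Borel--Cantelli lemma, for almost every $w$ the normalized residues of $r_n$ satisfy
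\begin{equation}\label{bc}
 \sum_js_j^2\le n^2,\qquad\sum_{z_j\in X_n}s_j^2\le n^2e_n
\end{equation}
for all large $n$. The function $r_n$ has at most $2n-2$ critical values, and $\sum2n\cdot n^{-4}<\infty$. We may therefore also assume that, for large $n$, $w$ has chordal distance at least $n^{-2}$ from these values and from $r_n(0)$ and $r_n(\infty)$. Finally, we may assume that $w$ is not a critical value of $f$.

After a rotation of the values we have $w=\infty$. Replacing $z$ by $1/z$ if necessary, we may take $z_0$ finite. Choose closed disks $B''\subset B'\subset B\subset K$ about $z_0$, with distinct radii, such that $f$ has no pole in $B$ except possibly a simple one at $z_0$.

\emph{Poles in $B$.} By \eqref{bc}, the poles of $r_n$ in $X_n$ have negligible $s_j$. Any other pole $a\in B$ satisfies $\chi(f(a),\infty)\le e_n$. For large $n$ this forces $f(z_0)=\infty$ and $|a-z_0|=O(e_n)$. By our choice of $w$, the branch of the inverse of $1/r_n$ sending $0$ to $a$ is holomorphic and univalent in the disk of radius $n^{-2}$. Its derivative at $0$ is the residue at $a$, of modulus at least $s_j$, and its image contains no other pole. By Koebe's one-quarter theorem, all other poles are at distance at least $s_j/(4n^2)$ from $a$. So if there are two or more poles in $B\setminus X_n$, then all of them have $s_j=O(n^2e_n)$.

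Thus the poles in $B$ have uniformly negligible $s_j$, with at most one exception $a_n$, for which $|a_n-z_0|=O(e_n)$. We put $a_n=z_0$ if there is no exception. Let $R_n$ be obtained from $r_n$ by deleting these negligible terms. Since $\int|V_j|\,d\sigma\le2$, the integral $\int_B\chi(R_n,f)\,d\sigma$ is negligible.

\emph{Uniform convergence of $R_n$.} Put $q_n=z-a_n$ and $q=z-z_0$ if $f(z_0)=\infty$, and $q_n=q=1$ otherwise. Then
$$
 H_n=q_nR_n-qf
$$
is holomorphic in $B$. For the terms retained in $R_n$, the products $q_nV_j$ are uniformly bounded on $B'$, and $\sum s_j\le n^{3/2}$ by \eqref{bc}. The constant term of $R_n$ is also $O(n^{3/2})$, since mean convergence provides points of $B'\setminus B''$ at which $R_n$ stays bounded. Hence $H_n=O(n^{3/2})$ on $B'$.

Choose a negligible $\eta_n\ge\sqrt{e_n}$ with $\int_B\chi(R_n,f)\,d\sigma\le\eta_n^4$. Outside a subset of $B$ of measure $O(\eta_n)$, we have both $\chi(R_n,f)\le\eta_n^3$ and $|z-z_0|\ge\eta_n$. At such points $f=O(1/\eta_n)$, so that $R_n-f=O(\eta_n)$ and
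$$
 H_n=q_n(R_n-f)+(q_n-q)f=O(\eta_n).
$$
It follows that $\int_{B'}|H_n|\,d\sigma$ is negligible. By the mean value inequality, so is $\max_{B''}|H_n|$. The holomorphic functions $qf$ and $q$ have no common zero, and therefore $\max_{B''}\chi(R_n,f)$ is negligible.

\emph{Comparison with $\widehat r_n^{\,w}$.} If $f(z_0)=\infty$, then $(q_nR_n)(a_n)$ tends to the nonzero residue of $f$ at $z_0$. For large $n$, the term at $a_n$ is then present and lies above the threshold $n^{-\alpha}$. All the negligible terms lie below it. Hence $\widehat r_n^{\,w}$ differs from $R_n$ by at most $n$ terms with $s_j\le n^{-\alpha}$ and poles outside $B$. Their sum is $O(n^{1-\alpha})$ on $B''$, as required.
\end{proof}

\section{Conclusions and topics for future research}

For the weak $L^2$ chordal distance on the sphere, a modest spherical derivative is both necessary and sufficient for a rational function to be far from degenerate. After a random rotation, doublets and small residues detect this distance with constants independent of the degree. The ordered residues also determine the distance to degree $n-m$, and provide a near-best approximant, up to a factor $O(\sqrt m\log(2m))$.

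Several questions remain. Example~\ref{ex_sharp} shows that this factor is optimal for the sum $\tau_k$, but it leaves open whether some other efficient method achieves a bounded factor. Our proof gives a large value of $C$. It would give a much smaller one if $\mu_r(\Omega_\lambda)$ could be replaced by $m$ in Lemma~\ref{lem_rouche}. We have assumed exact arithmetic, and a rounding error analysis for \eqref{svd} in barycentric form would be useful. Finally, we have not treated functions with unequal numerator and denominator degrees, or errors measured only on a curve or a finite sample set.

\end{document}
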